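# A Sharp Leaf Width Threshold for Leaf-Scale Difference Quotients of Honest CART Forests with One Regressor

Claude

*Autonomous unpublished manuscript*

**Abstract**

Marginal effects of a random forest are often read off difference quotients of its predictions. Every tree is a staircase, so it matters whether averaging removes the steps. We settle this for infinite honest forests of CART trees grown on subsamples of size $s=o(n)$, with one uniform regressor, Gaussian errors and a twice continuously differentiable regression function. The results hold at almost every point where the slope is nonzero and the population splits are regular, for a step comparable to the leaf width. The threshold width is $s^{-1/3}\sqrt{\log s}$. For trees of a common growing depth with leaves at least this wide, the weighted difference quotient is inconsistent, and its limits are the derivative times an explicit theta-type series. For leaves of smaller order it is consistent under any translation invariant stopping rule, down to fully grown trees, provided the subsamples are small enough to control the variance. At the threshold, second differences of a local linear forest can converge to a limit of the wrong sign.

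**Keywords:** derivative estimation, random forests, cube root asymptotics, coupling

## 1 Introduction

Many quantities of economic interest are slopes or curvatures, such as a marginal product or the concavity of a production function. A random forest (Breiman, 2001) has no formula to differentiate, so these quantities are obtained by differencing its predictions. Dang (2021) inserts forest predictions into the weighted difference quotients of Liu and De Brabanter (2020), smooths the result, and uses second derivatives to examine the concavity of a production function. His analysis drops the difference between the forest's biases at nearby points. That difference is of the order of the leaf width for an ordinary forest. It is harmless when the step covers many leaves, but it is as large as the signal when the step covers only a few.

This raises a basic question. At the scale of its own leaves, does a forest have the slope of the regression function, or is it still a staircase? Averaging can remove the steps only if different subsamples place them at different locations. However, CART chooses its splits from the responses, and all subsamples are estimating the same population splits.

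Earlier work addresses parts of this question. Bühlmann and Yu (2002) show that subsample averaging smooths a CART split over a cube root neighborhood, and Banerjee and McKeague (2007) develop the limit theory of the split point. These results concern a fixed number of splits. Revelas et al. (2024) study the effect of further splits by simulation. Arlot and Genuer (2014) show that averaging lowers the order of the bias for partitions drawn independently of the data. Wycoff (2024) estimates gradients from node means, with theory for splits that ignore the responses. Pfister and Bühlmann (2024) and Liu et al. (2025) obtain derivatives by adding a polynomial fit or a convolution to the forest. For deep CART trees, Xu et al. (2026) give pointwise rates under early stopping, and Cattaneo et al. (2022) show how irregular the splits are under pure noise. To our knowledge, the slope of a deep CART forest at the scale of its leaves has not been determined.

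In this paper we determine it for honest forests with one uniform regressor and Gaussian errors, at almost every regular point in the sense of section 2.2. While the signal dominates, a split has an error of order $s^{-1/3}$ whatever its depth. These errors accumulate over about $\frac13\log_2s$ levels, so the partition near a point is a regular grid with a random shift of order $s^{-1/3}\sqrt{\log s}$. The steps survive averaging unless the leaves are of smaller order than this shift. The width $s^{-1/3}$, which balances the bias and variance of one tree, is on the smooth side by only a factor $\sqrt{\log s}$.

A limit law for the shift is not enough for much smaller leaves, whose splits are driven by noise. For these we prove that CART forgets the position of its root: after a small translation of the sample, the original and translated trees reach exactly the same node. This gives translation invariance at every finer scale, without describing the splits made there.

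The paper proceeds as follows. Section 2 treats first derivatives, section 3 treats second derivatives of the local linear forest, and section 4 concludes. Proofs are in the appendices.

## 2 First Order Derivative Estimation

Let $(U_1,Y_1),\dots,(U_n,Y_n)$ be independent observations from
$$Y=r(U)+e,\qquad U\sim\mathcal U(0,1),\qquad e\sim N(0,\sigma^2), \tag{1}$$
where $e$ is independent of $U$, $\sigma>0$ and $r\in C^2[0,1]$. Throughout, $s\to\infty$ and $s/n\to0$.

### 2.1 Weighted Difference Quotients of a Forest

An honest tree (Wager and Athey, 2018) uses two disjoint subsamples of size $s$. The *structure sample* determines the partition. Each node is cut midway between two consecutive structure points so as to minimize the residual sum of squares. A *stopping rule* decides whether to split a node from its depth, endpoints and structure observations. We require the rule to be invariant under translations of $U$ and of $Y$. Limits on depth, node size or impurity decrease all qualify.

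The tree predicts at $v$ by averaging the responses of the *estimation sample* in the leaf of $v$. If that leaf is empty, it uses the nearest estimation point. Write $g(v)$ and $V(v)$ for the mean and variance of this prediction. The forest $\widehat r(v)=\sum_i\alpha_i(v)Y_i$ averages the tree over all ordered pairs of disjoint subsamples.

Let $\widehat Y_{(l)}$ be the out-of-bag prediction at the order statistic $U_{(l)}$, that is, the prediction of the forest built without that observation. Fix $u\in(0,1)$ and let $U_{(i)}$ be the first order statistic to its right. With the weights of Liu and De Brabanter (2020), the forest based weighted difference quotient is
$$\widehat Y^{(1)}(u)=\sum_{j=1}^k\frac{D_j^2}{\sum_{l=1}^kD_l^2}\cdot\frac{\widehat Y_{(i+j)}-\widehat Y_{(i-j)}}{D_j},\qquad D_j=U_{(i+j)}-U_{(i-j)}. \tag{2}$$
We call $\delta=k/n$ its *step*. The first lemma reduces (2) to the generalized derivative of $g$ in the sense of Lanczos (1956).

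**Lemma 1.** *Let $k\to\infty$ and $\delta\to0$. Suppose that $g(v)-r(u)=O(\delta)$ and $(s/n)V(v)=o(\delta^2)$ uniformly in $|v-u|\le2\delta$. Then*
$$\widehat Y^{(1)}(u)=\frac3{2\delta^3}\int_{-\delta}^{\delta}t\,g(u+t)\,dt+o_p(1). \tag{3}$$

Proof: see Appendix A.

### 2.2 The Population Tree

Let $\bar r(a,b)$ be the mean of $r$ on $(a,b]$. Population CART splits $(a,b]$ at the maximizer of
$$G(t)=\frac{(t-a)(b-t)}{b-a}\,\{\bar r(t,b)-\bar r(a,t)\}^2. \tag{4}$$
Let $I_j=(a_j,b_j]$ be the population node of depth $j$ containing $u$, with width $w_j$ and split $t_j$. We call $u$ *regular* if $r'(u)\ne0$, each $t_j$ is the unique maximizer on $I_j$ and has $G''(t_j)<0$, and $w_j\to0$.

Put $\pi_{j+1}=\mathbf 1\{u>t_j\}$ and $\theta_j=\sum_{l\ge1}\pi_{j+l}2^{-l}$. Thus $(\pi_j)$ is the address of $u$, and $\theta_j$ is asymptotically its relative position in $I_j$. We call $u$ *generic* if $(\pi_j)$ is a normal binary sequence and $\min(\theta_j,1-\theta_j)\ge j^{-2}$ for all large $j$.

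**Lemma 2.** *Almost every regular point is generic. At a regular point, $2^jw_j$ has a finite positive limit. If $\max|r'|<2\min|r'|$, then every point of $(0,1)$ is regular.*

Proof: see Appendix B.

### 2.3 Asymptotic Properties for Trees of a Common Depth

Suppose the trees are stopped at depth $D$, where
$$D\to\infty,\qquad 2^{-D}\ge s^{-1/3}(\log s)^{2/5}. \tag{5}$$
Let $\chi$ be the minimizer of $\mathbb B(x)+x^2$ for a two-sided standard Brownian motion $\mathbb B$. It has Chernoff's distribution, with variance $v_\chi\approx0.2636$ (Groeneboom and Wellner, 2001). Write $w=w_D$ and define
$$\eta=\left(\frac{4\sigma}{|r'(u)|}\right)^{2/3}s^{-1/3},\qquad \lambda_s=\frac{\eta\sqrt{v_\chi\log_2s}}{3w}. \tag{6}$$
Let $\Pi(v)\in[0,1]$ be the relative position of $v$ in its leaf. For a standard normal $N$, let $P_\lambda(x)$ be the fractional part of $x+\lambda N$, and let $P_\infty(x)$ be uniform.

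**Proposition 1.** *Let $u$ be regular and generic. Assume (5) and $(\lambda_s,\theta_D)\to(\lambda,\varphi)\in[0,\infty]\times[0,1]$. With probability $1-O(s^{-10})$, the leaf of $u+tw$ has width $w\{1+o(1)\}$, uniformly for bounded $t$. For each fixed $t$, $\Pi(u+tw)$ converges in distribution on $\mathbb R/\mathbb Z$ to $P_\lambda(\varphi+t)$.*

Proof: see Appendices C and D.

This determines the limit of the difference quotient.

**Theorem 1.** *Under the assumptions of Proposition 1, let $\delta/w\to\tau\in(0,\infty)$. Then $\widehat Y^{(1)}(u)\to r'(u)\,\Theta(\lambda,\tau,\varphi)$ in probability, where*
$$\Theta(\lambda,\tau,\varphi)=1+2\sum_{m\ge1}e^{-2\pi^2m^2\lambda^2}L(2\pi m\tau)\cos(2\pi m\varphi),\qquad L(x)=\frac{3(\sin x-x\cos x)}{x^3}. \tag{7}$$

Proof: see Appendix E.

**Remark 1.** As a function of $\varphi$, $\Theta$ is the density of $\lambda N+\tau E$ modulo one, where $E$ is an independent Epanechnikov variable on $[-1,1]$. For $\lambda=\infty$ it equals one. For $\lambda=0$ and $\tau<1/2$, it vanishes on $[\tau,1-\tau]$ and equals $3/(4\tau)$ at $\varphi=0$. In that case infinitely many trees report a zero marginal effect on a fixed fraction of each leaf, even if $r$ is linear.

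**Corollary 1.** *Assume (5), and let $2^D\delta$ have a finite positive limit. If $2^{-D}=o(s^{-1/3}\sqrt{\log s})$, then $\widehat Y^{(1)}(u)$ is consistent for $r'(u)$ at almost every regular $u$. Otherwise it is inconsistent at almost every regular $u$.*

Proof: see Appendix F.

### 2.4 Asymptotic Properties for Deeper Trees

Now drop (5) and allow any stopping rule of section 2.1. Let $H(v)$ be the width of the leaf of $v$ plus the distance from $v$ to the nearest estimation point. Let $M(v)\ge1$ be the number of estimation points used at $v$. Finally, let $\mathcal L(v)$ consist of the leaf of $v$ and the locations of those points, all translated by $-v$.

**Proposition 2.** *Let $u$ be regular and generic, and let $t=t_s=o(s^{-1/3}\sqrt{\log s})$. Suppose that $H(u)$ and $H(u+t)$ are $O_p(s^{-1/3}\sqrt{\log s})$. Then the total variation distance between the laws of $\mathcal L(u)$ and $\mathcal L(u+t)$ tends to zero.*

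Proof: see Appendices C and G.

Total variation is unaffected by rescaling, so this result remains informative however small the leaves are.

**Theorem 2.** *Let $u$ be regular and generic, let $\delta\to0$, and put $h^2=\sup_{|v-u|\le2\delta}\mathbb EH(v)^2$. Suppose that*
$$h=o(s^{-1/3}\sqrt{\log s}),\qquad h=O(\delta),\qquad \frac sn\sup_{|v-u|\le2\delta}\mathbb E\frac1{M(v)}=o(\delta^2).$$
*Then $\widehat Y^{(1)}(u)\to r'(u)$ in probability.*

Proof: see Appendix H.

**Corollary 2.** *Suppose a node is split exactly when it has more than $\ell$ structure points, where $1\le\ell=o(s^{2/3}\sqrt{\log s})$. If $\ell/s=O(\delta)$, $\delta\to0$ and $s/n=o(\delta^2)$, then $\widehat Y^{(1)}(u)$ is consistent at every regular generic $u$.*

Proof: see Appendix H.

## 3 Second Order Derivatives

A local linear forest (Friedberg et al., 2018) reproduces linear functions exactly, so the effect of the partition moves to the second derivative. Let $\widehat r_1(v)$ be the intercept in the least squares regression of $Y_i$ on $U_i-v$ with the weights $\alpha_i(v)$ of section 2.1 and no ridge penalty. Define
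$$\widehat Y^{(2)}(u)=\frac{\widehat r_1(u+\delta)-2\widehat r_1(u)+\widehat r_1(u-\delta)}{\delta^2}.$$
To describe its limit, put
$$\mu_l(x)=\mathbb E\int_0^1\{z-P_\lambda(x)\}^l\,dz,\qquad Q_\lambda=\frac{\mu_2^2-\mu_1\mu_3}{\mu_2-\mu_1^2}.$$

**Theorem 3.** *Under the assumptions of Theorem 1, suppose also that $\lambda>0$ and $nw^5\to\infty$. Then, in probability,*
$$\widehat Y^{(2)}(u)\to r''(u)\left[1+\frac{Q_\lambda(\varphi+\tau)-2Q_\lambda(\varphi)+Q_\lambda(\varphi-\tau)}{2\tau^2}\right]. \tag{8}$$

Proof: see Appendix I.

**Corollary 3.** *For $\lambda=\infty$, the bracket in (8) equals one. For $\varphi=0$ and $0<\tau<1/2$, it tends to $(\tau-\frac12)/\tau^2$ as $\lambda\downarrow0$. Hence, for such $\tau$ and every sufficiently small $\lambda>0$, it is negative on an interval of values of $\varphi$.*

Proof: see Appendix I.

For example, the limiting factor at $\tau=1/4$ is $-4$. Since $(\theta_j)$ is equidistributed, every value of $\varphi$ occurs along a subsequence of depths at every regular generic point. Thus the forest can report convexity with probability tending to one at a point where $r''<0$.

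## 4 Conclusion

In model (1), at almost every regular point, the leaf width $s^{-1/3}\sqrt{\log s}$ separates honest CART forests of a common depth that keep their steps from those that have the correct slope at the scale of their leaves. The smooth regime extends to fully grown trees under the variance condition of Theorem 2. At the threshold, concavity checks based on leaf-scale second differences of a local linear forest can fail even in the limit. We have not treated steps of smaller order than the leaves, several regressors, non-Gaussian errors, or the final smoothing stage of Dang (2021).

## A Proof of Lemma 1

In all appendices, $c$ and $C$ are positive constants that may depend on $r,\sigma,u$ and may change between lines, and $s$ is large.

A U-statistic of order $m$ in $n'$ observations has variance at most $m/n'$ times that of its kernel (Hoeffding, 1948). Thus, given $U_l=v$, the out-of-bag prediction $\widehat Y_l$ has mean $g(v)$ and variance at most $2sV(v)/(n-1)=o(\delta^2)$. For $R_l=\{\widehat Y_l-r(u)\}/\delta$, it follows that
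$$\mathbb E\sum_l\mathbf 1\{|U_l-u|\le2\delta\}R_l^2=O(k).$$

The estimator equals $k^{-1}\sum_lc_lR_l$, where the coefficient at rank $i\pm j$ is $\pm k\delta D_j/\sum_lD_l^2$ for $1\le j\le k$, and the other coefficients vanish. Since $\max_{j\le k}|U_{(i\pm j)}-u\mp j/n|=o_p(\delta)$, we have $\sum_lD_l^2=\frac43k\delta^2\{1+o_p(1)\}$. Therefore
$$\frac1k\sum_l\{c_l-f(U_l)\}^2=o_p(1),\qquad f(v)=\frac{3(v-u)}{2\delta}\mathbf 1\{|v-u|\le\delta\}.$$
By the Cauchy–Schwarz inequality we may replace $c_l$ by $f(U_l)$. The variance bound then lets us replace $\widehat Y_l$ by $g(U_l)$, with an $L^1$ error of $o(1)$. What remains is a sum of independent terms, with variance $O(1/k)$ and with mean equal to the leading term of (3). ∎

## B Proof of Lemma 2

For an interval $(a,b]$ of width $w$, put $F(t)=\{\bar r(a,t)+\bar r(t,b)\}/2-r(t)$. Differentiating (4) gives
$$G'(t)=2\{\bar r(t,b)-\bar r(a,t)\}F(t).$$
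From $\bar r(a,t)=\int_0^1r(a+x(t-a))\,dx$ we obtain
$$\partial_tF=-\tfrac12r'(a)+O(w),\qquad \partial_aF,\ \partial_bF=\tfrac14r'(a)+O(w),\qquad F\big(\tfrac{a+b}2\big)=O(w^2),$$
and $\bar r(t,b)-\bar r(a,t)=r'(a)w/2+O(w^2)$.

Let $u$ be regular and let $\mathcal N$ be a sufficiently small open interval around it. Every subinterval of $\mathcal N$ then has a unique split $\psi=\psi(a,b)$, and
$$\psi=\tfrac{a+b}2+O(w^2),\qquad \partial_a\psi,\ \partial_b\psi=\tfrac12+O(w),\qquad G'(t)=\tfrac12r'(a)^2w(\psi-t)\{1+O(w)\}. \tag{9}$$

Fix $j_0$ such that the closure of $I_{j_0}$ lies in $\mathcal N$. Below this node, children have widths $\frac w2\{1+O(w)\}$. Hence all points of $I_{j_0}$ are regular and $2^jw_j$ has a finite positive limit. Moreover, for $j\ge j_0$, any two descendants of $I_j$ at the same depth have width ratio $1+O(w_j)$. In particular,
$$u-a_j=\theta_jw_j\{1+O(w_j)\},\qquad b_j-u=(1-\theta_j)w_j\{1+O(w_j)\}, \tag{10}$$
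and $v\mapsto\theta_{j_0}(v)$ is bi-Lipschitz on $I_{j_0}$. Borel's normal number theorem and the Borel–Cantelli lemma show that almost every point of $I_{j_0}$ is generic. Countably many such nodes cover the regular points.

For the last assertion, assume $0<A\le r'\le B<2A$, changing the sign of $r$ if necessary. On every interval, $\partial_tF\le B/2-A<0$, so the split is unique and nondegenerate. The equation $F=0$ puts the ratio of the children's widths in $[A/B,B/A]$, so the widths tend to zero. ∎

## C Auxiliary Results on the Sample Splits

Fix a regular generic $u$. Changing the sign of $Y$ if necessary, assume $\kappa=r'(u)>0$. Put $\gamma=(\log s/s)^{1/3}$.

CART uses the regressor only through its ranks, so we work on the grid $\mathbb Z/s$. Let $(\varepsilon_i)_{i\in\mathbb Z}$ be independent $N(0,\sigma^2)$ variables. For grid points $t<t'$, let $\bar\varepsilon(t,t')$ be their mean over $st<i\le st'$. For large $C$, a union bound shows that the event
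$$\mathcal G=\big\{|\bar\varepsilon(t,t')|\le C\gamma^{3/2}(t'-t)^{-1/2}\ \text{ for all grid points }-1\le t<t'\le2\big\}$$
has probability at least $1-s^{-10}$.

An *admissible array with shift $q$*, where $q$ is an integer with $|q|\le s$, is a sequence of responses
$$y_i=r(i/s)+\varepsilon_{i+q}+z_i\quad(1\le i\le s),\qquad \max_i|z_i|\le C_0\gamma^{3/2}.$$
Its tree is grown without stopping, and its nodes are grid intervals. We fix $C_0$ large. By the Dvoretzky–Kiefer–Wolfowitz inequality, with probability $1-O(s^{-10})$ the sorted structure sample is admissible with $q=0$, and its threshold after rank $i$ is $i/s+O(\gamma^{3/2})$ for every $i$.

### C.1 An Idealized Split

Define $W$ on the grid by $W(0)=0$ and $W(t')-W(t)=(t'-t)\bar\varepsilon(t,t')$. For a grid point $y$, let $T(y)$ minimize $W(t)+\kappa(t-y)^2/4$ over grid points with $|t-y|\le K_0\gamma$. Here $K_0$ is a large constant. For $t<t'$, the objective at $t'$ minus that at $t$ is
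$$(t'-t)\Big[\bar\varepsilon(t,t')-\frac\kappa2\Big(y-\frac{t+t'}2\Big)\Big]. \tag{11}$$
The process $\zeta(y)=T(y)-y$ is a discrete version of the stationary process of Groeneboom (1989).

**Lemma 3.**

1. *$T$ is nondecreasing, $\zeta$ is stationary, and $\zeta(0)$ is symmetric.*
2. *$\zeta(0)/\eta$ converges in distribution to $\chi$ and has bounded fourth moments.*
3. *$P\{T(y+x)\ne T(y)\}\le Cx/\eta$ for all grid points $y$ and $x\ge0$.*
4. *For every $x_0>0$ there are $c,p>0$ such that $P\{|\zeta(y+x)-\zeta(y)|\ge c\eta\}\ge p$ for all grid points $y$ and $x\ge x_0\eta$.*

*Proof.* (1) If $y<y'$ and $T(y')<T(y)$, both minimizers lie in both windows. Applying (11) twice gives $y'\le y$, a contradiction. Stationarity and symmetry follow by translating and reflecting $W$.

(2) Since $\sigma\sqrt{\eta/s}=\kappa\eta^2/4$, we can represent $\zeta(0)/\eta$ as the minimizer of $\mathbb B(x)+x^2$ on a grid whose mesh tends to zero and whose range tends to infinity. This converges almost surely to the unique minimizer $\chi$. Its absolute value is at most $\sup\{|x|:\mathbb B(x)+x^2\le0\}$, which has all moments.

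(3) We use the following consequence of Theorem 1 of Meyer and Woodroofe (2000). For $s$ independent normal observations with fixed variance and nondecreasing means of bounded range, the isotonic least squares fit has $O(s^{1/3})$ distinct values in expectation.

Apply it to $\kappa(i-\frac12)/(2s)+\varepsilon_i$, $1\le i\le s$. The minimizer of $W(t)+\kappa(t-y)^2/4$ over the grid in $[0,1]$ is the fraction of fitted values below $\kappa y/2$. On $\mathcal G$ it equals $T(y)$ for $y\in[\frac14,\frac34]$, provided $K_0$ is large. So $T$ has $O(s^{1/3})$ jumps on this interval in expectation. By stationarity, $P\{T(y+1/s)\ne T(y)\}\le Cs^{-2/3}$, and a union bound gives the claim.

(4) By part 2, choose $K_1$ so that restricting the window to radius $K_1\eta$ changes $T(y)$ with probability at most $0.05$. The restricted minimizers are independent at distances above $2K_1\eta$. Since $\chi$ has a density, there is $c_1>0$ such that
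$$P\{|\zeta(y+x)-\zeta(y)|\ge c_1\eta\}\ge\tfrac12\qquad\text{for }x>2K_1\eta.$$
For $x\ge x_0\eta$, apply this at distance $mx$, where $m>2K_1/x_0$ is a fixed integer. The triangle inequality and stationarity give the claim with $c=c_1/m$ and $p=1/(2m)$. ∎

### C.2 Comparison with the CART Split

Let $\mathcal J$ consist of the subintervals of $\mathcal N$, together with the subintervals of $[0,1]$ whose endpoints are within a small fixed distance of those of one of $I_0,\dots,I_{j_0-1}$. Uniformly over $(a,b]\in\mathcal J$ and $t\in[a,b]$, with $w=b-a$,
$$\min(\psi-a,b-\psi)\ge cw,\qquad cw(t-\psi)^2\le G(\psi)-G(t)\le Cw(t-\psi)^2. \tag{12}$$
For subintervals of $\mathcal N$ this follows from (9). Near the finitely many other nodes it follows from regularity and continuity. The implicit function theorem also shows that $\psi$ is Lipschitz near those nodes.

**Lemma 4.** *There are $K,C$ such that the following holds on $\mathcal G$, for every admissible array and every grid interval $(a,b]\in\mathcal J$ of width $w\ge K\gamma$.*

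1. *The CART split $\hat t$ satisfies $|\hat t-\psi|\le C\gamma$.*
2. *Suppose also that the interval lies within $O(w)$ of $u$ and that $s^{-1/3}(\log s)^4\le w\le1/\log s$. Put $e=C(w\gamma+\gamma^{3/2}w^{-1/2})$. Then*
$$T(y)\le\hat t+q/s\le T(y')$$
*for all grid points $y\le\psi+q/s-e$ and $y'\ge\psi+q/s+e$.*

*Proof.* Reindexing the errors, we may take $q=0$. Hats denote quantities computed from sample means. The mean of the array on $(t,t']$ is $\bar r(t,t')+\bar\varepsilon(t,t')+O(\gamma^{3/2})$. Consequently $|\widehat G^{1/2}-G^{1/2}|\le C\gamma^{3/2}$ at every candidate split. Since $G\le Cw^3$, comparison with the grid point $t_*$ nearest to $\psi$ and (12) give
$$|\hat t-\psi|\le Cw(\gamma/w)^{3/4}.$$
For large $K$ this is an arbitrarily small fraction of $w$.

For $a<t<t'<b$, write $A=\bar r(a,t)$, $A'=\bar r(a,t')$, $B=\bar r(t,b)$, $B'=\bar r(t',b)$ and $\Delta=B+B'-A-A'$. Up to a constant, $G(t)=(t-a)A^2+(b-t)B^2$. Using
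$$(t'-t)\bar r(t,t')=(t'-a)A'-(t-a)A=(b-t)B-(b-t')B',$$
we get the exact identity
$$G(t')-G(t)=(t'-t)\{BB'-AA'-\Delta\,\bar r(t,t')\}.$$
The same identity holds with sample means.

By (12), $G(\psi)\ge cw^3$. Hence $cw\le|\Delta|\le Cw$ when $t,t'$ are within a small fraction of $w$ from $\psi$. After subtracting $r(\psi)$ from all responses, the four means $A,A',B,B'$ are $O(w)$. Their sampling errors are $O(\gamma^{3/2}w^{-1/2})$, a small fraction of $w$ for large $K$. So $\widehat\Delta$ has the sign of $\Delta$, and
$$\frac{\widehat G(t')-\widehat G(t)}{(t'-t)\widehat\Delta}=\frac{G(t')-G(t)}{(t'-t)\Delta}-\bar\varepsilon(t,t')+O(\gamma^{3/2}w^{-1/2}). \tag{13}$$

Apply (13) to $\hat t$ and $t_*$. If $x=|\hat t-t_*|\ge\gamma$, then optimality of $\hat t$ and (12) give $0\le-cx+C\gamma^{3/2}x^{-1/2}$. This proves part 1, with a constant independent of $K_0$. We take $K_0$ to exceed that constant by at least two.

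For part 2, we have $\Delta=\kappa w\{1+O(w)\}>0$. By (9), for $t,t'$ within $O(\gamma)$ of $\psi$, the right side of (13) is
$$\frac\kappa2\Big(\psi-\frac{t+t'}2\Big)-\bar\varepsilon(t,t')+O(w\gamma+\gamma^{3/2}w^{-1/2}).$$
By monotonicity it suffices to treat the smallest permitted $y'$, which is $\psi+o(\gamma)$. Suppose $t=T(y')<\hat t=t'$. Both points are candidates in both optimization problems. By (11) and the last display, with the constant in $e$ large enough,
$$\frac\kappa2\Big(y'-\frac{t+t'}2\Big)\le\bar\varepsilon(t,t')\le\frac\kappa2\Big(\psi-\frac{t+t'}2\Big)+\frac{\kappa e}4.$$
This contradicts $y'\ge\psi+e$. The lower bound is symmetric. ∎

Match each population node with the sample node that has the same address. Let $d^-$, $d^+$ and $d^*$ be the displacements of its left endpoint, right endpoint and split.

**Lemma 5.** *There are $K',C$ such that, on $\mathcal G$, for every admissible array and every population node inside $I_{j_0}$ of depth $j$ and width at least $K'\gamma$,*
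$$|d^\pm|\le C(j+1)\gamma,\qquad |d^+-d^-|\le C\gamma,\qquad \big|d^*-\tfrac12(d^-+d^+)\big|\le C\gamma.$$

*Proof.* Lemma 4 and the Lipschitz property of $\psi$ bound the displacements by $C\gamma$ down to depth $j_0$. Continue by induction along any path below $I_{j_0}$, with $\Omega_j=\max|d^\pm|$ at depth $j$. As long as $|d^+-d^-|$ is at most half the population width, (9) and Lemma 4 give
$$d^*=\tfrac12(d^-+d^+)+O(2^{-j}\Omega_j+\gamma).$$
Thus $\Omega_{j+1}\le(1+C2^{-j})\Omega_j+C\gamma$, which yields the first and third bounds. For either child, $|d^+-d^-|$ is then at most half its value for the parent plus $C\gamma$, which yields the second. The constants do not depend on $K'$, so a large $K'$ closes the induction. ∎

### C.3 Coalescence

Let $J_0$ and $J_1$ be the first depths at which $w_j\le(\log s)^{-2}$ and $w_j\le s^{-1/3}(\log s)^5$, respectively. Then $J_0=O(\log\log s)$ and $J_1\sim\frac13\log_2s$. By (10) and genericity,
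$$\min(u-a_{J_1},\,b_{J_1}-u)\ge cs^{-1/3}(\log s)^3. \tag{14}$$
Put $\Lambda_j=2\min(\theta_j,1-\theta_j)$.

**Lemma 6.** *Let $\rho/(J_0\gamma)\to\infty$ and $\rho=o(\eta\sqrt{\log s})$. On an extension of the probability space there are a random interval $(a^*,b^*]$ and independent copies $\zeta_j$ of $\zeta(0)$ such that the following holds with probability tending to one. For every admissible array with $|q|/s\le\rho/2$, the node with address $\pi_1,\dots,\pi_{J_1}$ is exactly $(a^*-q/s,\,b^*-q/s]$. Moreover,*
$$a^*-a_{J_1}=Z+O(\gamma),\qquad b^*-b_{J_1}=Z+O(\gamma),\qquad Z=\sum_{j=J_0}^{J_1-1}\Lambda_j\zeta_j.$$

*Proof.* We trap all the trees between two monotone chains, as in Propp and Wilson (1996), and show that the chains meet.

*Step 1: the chains.* Let $\omega_j$ be independent uniform variables on $[0,1)$. A chain has state $(d_j^-,d_j^+)$ for $J_0\le j\le J_1$. At level $j$, set
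$$y_j=s^{-1}\big\lfloor s\{t_j+\tfrac12(d_j^-+d_j^+)\}+\omega_j\big\rfloor.$$
Replace $d^+$ by $T(y_j)-t_j$ if $\pi_{j+1}=0$, and replace $d^-$ by it otherwise. The lower, middle and upper chains start with both coordinates equal to $-\rho$, $0$ and $\rho$. They share $T$ and the $\omega_j$. By Lemma 3 they remain ordered, and two chains that meet stay together.

In each chain, $|d_j^\pm|=O(\gamma\log s)$ and $|d_j^+-d_j^-|=O(\gamma)$. Hence the values of $T$ within $\gamma$ of $y_j$ depend only on the errors within $s^{-1/3}(\log s)^2$ of $t_j$. These windows are disjoint, because $|t_j-t_{j'}|\ge w_{j'}/3$ for $j<j'<J_1$. The errors used at level $j$ are therefore independent of $\omega_j$ and of the past of all three chains. In particular, in each chain the variables $\zeta(y_j)$ are independent copies of $\zeta(0)$.

Define $X_j=(1-\theta_j)d_j^-+\theta_jd_j^+$. Since $\theta_{j+1}=2\theta_j-\pi_{j+1}$,
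$$X_{j+1}-X_j=\Lambda_j\big\{T(y_j)-t_j-\tfrac12(d_j^-+d_j^+)\big\}=\Lambda_j\{\zeta(y_j)+O(1/s)\}. \tag{15}$$
The rounding is unbiased and $\zeta(0)$ is symmetric, so $X_j$ is a martingale.

*Step 2: the trees are trapped.* Let $e_j$ be $C(w_j\gamma\log s+\gamma^{3/2}w_j^{-1/2})$ rounded up to the grid, with $C$ large. Then $e_j=o(\gamma)$. By Lemma 3, with probability at least
$$1-C\sum_{j=J_0}^{J_1-1}e_j/\eta=1-O\big((\log s)^{-2/3}\big),$$
we have $T(y_j-e_j)=T(y_j+e_j)$ at every level of the upper and lower chains. Work on this event and on $\mathcal G$.

Take an admissible array with $|q|/s\le\rho/2$, and add $q/s$ to its displacements along the address of $u$. By Lemma 5, the result lies between the lower and upper chains at level $J_0$. Suppose it does so at level $j$. By (9) and Lemma 5, the population split $\psi$ of the sample node satisfies
$$\psi+q/s\le y_j^{\rm up}+O(w_j\gamma\log s+1/s).$$
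Lemma 4 gives $\hat t+q/s\le T(y_j^{\rm up}+e_j)=T(y_j^{\rm up})$, and the lower bound is the same. So the ordering persists to level $J_1$.

*Step 3: the chains meet.* The difference $\Gamma_j=X_j^{\rm up}-X_j^{\rm low}$ is a nonnegative martingale with mean $2\rho$. Let $x_j$ be the average of the two coordinate gaps between the upper and lower chains. Then $y_j^{\rm up}-y_j^{\rm low}=x_j+O(1/s)$.

Call $j$ a *turn* if $\pi_{j+1}\ne\pi_{j+2}$. At a turn, $\Lambda_j\ge\frac12$, and levels $j$ and $j+1$ replace different endpoints. By normality there are at least $c\log s$ turns in $[J_0,J_1-2]$ whose pairs $\{j,j+1\}$ are disjoint. Fix a small $x_0>0$ and condition on the past at one of these turns.

- If $x_j\le x_0\eta$, part 3 of Lemma 3 shows that the two chains choose the same split with probability at least $\frac12$. One gap then becomes zero and the other is unchanged, so the same bound applies at level $j+1$. The chains meet by level $j+2$ with probability at least $\frac14$.
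- If $x_j>x_0\eta$, part 4 of Lemma 3 and (15) show that $|\Gamma_{j+1}-\Gamma_j|\ge c\eta$ with probability at least $p$.

At each selected turn, one of these two outcomes thus occurs with conditional probability at least $\min(p,\frac14)$. By comparison with a binomial variable, at least $c\log s$ of them occur with probability tending to one. If the chains have not met by level $J_1$, all of these outcomes are of the second kind, so
$$\sum_j(\Gamma_{j+1}-\Gamma_j)^2\ge c\eta^2\log s.$$

The weak type inequality of Burkholder (1973) states that every martingale $\Gamma$ satisfies
$$P\Big\{\sum_j(\Gamma_{j+1}-\Gamma_j)^2>x^2\Big\}\le\frac3x\sup_j\mathbb E|\Gamma_j|.$$
The probability of not meeting is therefore at most $C\rho/(\eta\sqrt{\log s})+o(1)$, which tends to zero.

Finally, let $a^*=a_{J_1}+d^-_{J_1}$, $b^*=b_{J_1}+d^+_{J_1}$ and $\zeta_j=\zeta(y_j)$ in the middle chain. Steps 2 and 3 give the first assertion. The second follows from (15) and $|d^+_{J_1}-d^-_{J_1}|=O(\gamma)$. ∎

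## D Proof of Proposition 1

Work on the event, of probability $1-O(s^{-10})$, that $\mathcal G$ and the bounds on the structure sample at the start of Appendix C hold. By (5), $\gamma\log\log s=o(w)$.

By Lemma 5, the leaf of $u+tw$ corresponds to a population node at distance $o(1)$ from $u$, and their widths differ by $O(\gamma)$. A generic point is interior to every $I_j$, so that node lies in any fixed $I_j$ for large $s$. Its width is then $w\{1+o(1)\}$ by Appendix B. This proves the first assertion.

For the second, pass to subsequences and consider two cases. If $w>s^{-1/3}(\log s)^2$, then $\lambda=0$ and all displacements are $O(\gamma\log s)=o(w)$. The claim follows from (10).

Otherwise $0<D-J_1=O(\log\log s)$. Apply Lemma 6 with $\rho=\gamma(\log\log s)^2$, and then apply Lemma 5 at each remaining level. With probability tending to one, every endpoint of a depth $D$ node inside $I_{J_1}$ is displaced by
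$$Z+O(\gamma\log\log s)=Z+o(w).$$
The population endpoints are $u+(m-\theta_D)w+O(w_{J_1}^2)$ for consecutive integers $m$, and $w_{J_1}^2=o(w)$. By (14), the corresponding leaves cover $u+tw$. Hence
$$\Pi(u+tw)=\theta_D+t-Z/w+o_p(1)\pmod 1.$$

Normality implies that $(\theta_j)$ is equidistributed, so $\sum_{j=J_0}^{J_1-1}\Lambda_j^2\sim J_1/3\sim\frac19\log_2s$. Also $\eta/w\to0$. By Lemma 3, for each fixed integer $m$,
$$\mathbb Ee^{2\pi imZ/w}=\prod_j\Big[1-2\pi^2m^2\Lambda_j^2\frac{\eta^2}{w^2}\{v_\chi+o(1)\}\Big]=\exp\big[-2\pi^2m^2\lambda_s^2\{1+o(1)\}\big],$$
where the error in the product is uniform in $j$. Convergence of the Fourier coefficients completes the proof. ∎

## E Proof of Theorem 1

Let $v=u+tw$ with $t$ bounded. By Proposition 1 and a binomial tail bound, with probability $1-O(s^{-10})$ the leaf of $v$ has width $w\{1+o(1)\}$ and contains at least $sw/2$ estimation points. Given their number and the structure sample, these points are uniform in the leaf. By honesty,
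$$g(v)-r(v)=r'(u)\,w\,\mathbb E\{\tfrac12-\Pi(v)\}+o(w),\qquad V(v)\le C\{w^2+(sw)^{-1}\}\le Cw^2,$$
uniformly in $t$. Since $s/n\to0$ and $k\asymp nw\to\infty$, Lemma 1 applies.

By Proposition 1, for almost every $t$, $\mathbb E\{\frac12-\Pi(u+tw)\}$ converges to $\Psi(\varphi+t)$, where
$$\Psi(x)=\mathbb E\{\tfrac12-P_\lambda(x)\}=\sum_{m\ge1}e^{-2\pi^2m^2\lambda^2}\frac{\sin(2\pi mx)}{\pi m}$$
and the series converges in $L^2$ on bounded intervals. Dominated convergence in (3) gives the limit
$$r'(u)\Big[1+\frac3{2\tau^3}\int_{-\tau}^{\tau}t\,\Psi(\varphi+t)\,dt\Big].$$
Integrating term by term, with
$$\frac3{2\tau^3}\int_{-\tau}^{\tau}t\,\frac{\sin\{2\pi m(\varphi+t)\}}{\pi m}\,dt=2L(2\pi m\tau)\cos(2\pi m\varphi),$$
gives (7). ∎

## F Proof of Corollary 1

If $2^{-D}=o(s^{-1/3}\sqrt{\log s})$, then $\lambda_s\to\infty$. Theorem 1, applied along subsequences on which $\theta_D$ converges, gives consistency.

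Otherwise, take a subsequence on which $2^Ds^{-1/3}\sqrt{\log s}$ has a finite limit. By Lemma 2, $\lambda_s\to\lambda(u)<\infty$ and $\delta/w\to\tau(u)\in(0,\infty)$ at every regular $u$. The function $\Theta$ is continuous, because $L(x)=O(x^{-2})$. By Theorem 1, consistency at a generic $u$ therefore requires
$$\Theta(\lambda(u),\tau(u),\theta_D(u))\to1. \tag{16}$$

The equations $L(x)=L(2x)=0$ would give $\tan x=x$ and $\tan2x=2x$, which is impossible for $x>0$. So one of the first two coefficients in (7) is nonzero, and $\Theta(\lambda(u),\tau(u),\cdot)$ is not constant.

Suppose (16) holds on a set $S$ of positive measure. We may take $S$ inside one node $I_{j_0}$ of Appendix B. There $\theta_D=2^{D-j_0}\theta_{j_0}$ modulo one, and $\theta_{j_0}$ is bi-Lipschitz. Put $f(u,\varphi)=\min\{1,|\Theta(\lambda(u),\tau(u),\varphi)-1|\}$. Approximating $f$ by its Fejér sums in $\varphi$ and using the Riemann–Lebesgue lemma, we get
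$$\int_Sf(u,\theta_D(u))\,du\to\int_S\int_0^1f(u,\varphi)\,d\varphi\,du>0.$$
By (16) and dominated convergence the left side tends to zero, a contradiction. ∎

## G Proof of Proposition 2

Take $t>0$; the other case is symmetric. In this appendix $U_{(1)},\dots,U_{(s)}$ are the sorted structure points, with errors $\varepsilon_1,\dots,\varepsilon_s$. Let $q$ be the number of these points in $[0,t]$. Translate all structure and estimation locations by $-t$ modulo one. Give the new sorted structure points $U'_{(i)}$ the responses
$$Y_i'=r(U'_{(i)})+\varepsilon_{i+q}.$$
Since the errors are independent of the locations, the new structure sample and estimation locations have the original law. Also $U'_{(i)}=U_{(i+q)}-t$ for $i\le s-q$.

Define $Y''$ from $Y'$ by adding
$$r(U'_{(i)}+t)-r(U'_{(i)})-r(u+t)+r(u)$$
to the responses with $|U'_{(i)}-u|\le3w_{J_1}$. In this window, $(U',Y'')$ is an exact translate of the original structure sample in both coordinates. Each adjustment is $O(tw_{J_1})$. Conditionally on the locations, $Y'$ and $Y''$ are Gaussian vectors with the same covariance. Their total variation distance is therefore at most $C\sqrt s\,tw_{J_1}=o(1)$.

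Put $\rho=4t+\gamma(\log\log s)^2$. With probability tending to one, $q/s\le\rho/2$, and the original responses and $Y''$ are admissible with shifts $0$ and $q$. By Lemma 6, the nodes with address $\pi_1,\dots,\pi_{J_1}$ in the two unstopped trees then consist of corresponding observations. They lie inside the window where the samples are exact translates. By (14) and Lemma 5 they contain $u+t$ and $u$, respectively.

If either tree stopped above this node, the relevant leaf would have width at least $w_{J_1}/2$. This has probability $o(1)$, by the assumption on $H$ and the total variation bound. Otherwise the two subtrees are exact translates, because the splitting and stopping rules are translation invariant and the depths agree. The estimation points used are then also translates, unless the nearest one is at a distance bounded away from zero, which has probability $o(1)$.

Thus $\mathcal L(u+t)$ for the original sample equals $\mathcal L(u)$ for $(U',Y'')$ with probability tending to one. The total variation bound between $Y'$ and $Y''$ completes the proof. ∎

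## H Proof of Theorem 2 and Corollary 2

Let $\beta(v)$ be the mean of $U_l-v$ over the estimation points used at $v$. It is a function of $\mathcal L(v)$, and $|\beta(v)|\le H(v)$. By honesty and Taylor's theorem, uniformly in $|v-u|\le2\delta$,
$$g(v)=r(v)+r'(v)\,\mathbb E\beta(v)+O(h^2),\qquad V(v)\le Ch^2+\sigma^2\,\mathbb E\frac1{M(v)}.$$
The nearest neighbor term in $H$ gives $h\ge c/s$, so $k=n\delta\to\infty$. Hence Lemma 1 applies.

Along subsequences with $h/\delta\to0$, the result follows from $g-r=O(h)$. It remains to treat subsequences with $\delta=O(h)$. Proposition 2 applies to every sequence with $|t_s|\le\delta$. So the supremum $\epsilon_s$ over $|t|\le\delta$ of the total variation distance between $\mathcal L(u+t)$ and $\mathcal L(u)$ tends to zero. A maximal coupling and the Cauchy–Schwarz inequality give
$$\sup_{|t|\le\delta}|\mathbb E\beta(u+t)-\mathbb E\beta(u)|\le2h\sqrt{\epsilon_s}=o(\delta).$$
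Thus $g-r$ is constant on $[u-\delta,u+\delta]$ up to $o(\delta)$. A constant contributes nothing to (3), and the contribution of $r$ tends to $r'(u)$. This proves Theorem 2.

Under the rule of Corollary 2, the leaf of $v$ lies between the $(\ell+1)$th structure points to its left and right, with the ends of $[0,1]$ used if these do not exist. Hence $h\le C\ell/s$. Since $M(v)\ge1$, all conditions of Theorem 2 hold. ∎

## I Proof of Theorem 3 and Corollary 3

Let $v=u+t_sw$ with $t_s\to t$. The proof of Proposition 1 applies unchanged to such sequences. Put $x_i=(U_i-v)/w$ and
$$S_l=\sum_i\alpha_i(v)x_i^l,\qquad N_l=\sum_i\alpha_i(v)x_i^le_i.$$
Both are U-statistics of order $2s$. For $l\le3$, the kernel of $S_l$ is bounded on the event of probability $1-O(s^{-10})$ used in Appendix E, and it is always at most $w^{-3}\le s$ in absolute value. Hence $\operatorname{Var}S_l=O(s/n)$. Since $\lambda>0$, the law of $P_\lambda(\varphi+t)$ is continuous, and Proposition 1 gives $S_l\to\mu_l(\varphi+t)$ in probability. The limit of $S_2-S_1^2$ is at least $1/12$.

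For $l=0,1$, honesty gives $\mathbb EN_l=0$ and
$$\operatorname{Var}N_l\le\frac{2s}n\cdot\frac C{sw}=o(w^4).$$

The intercept is
$$\widehat r_1(v)=\frac{\sum_i\alpha_i(v)(S_2-S_1x_i)Y_i}{S_2-S_1^2}.$$
Write $Y_i=r(v)+r'(v)wx_i+\frac12r''(u)w^2x_i^2+R_i+e_i$. By continuity of $r''$ and the bound on the leaf width, $\mathbb E\sum_i\alpha_i(v)(1+|x_i|)|R_i|=o(w^2)$. The linear part is reproduced exactly, so
$$\widehat r_1(v)=r(v)+\tfrac12r''(u)w^2Q_\lambda(\varphi+t)+o_p(w^2).$$
Taking $v=u$ and $v=u\pm\delta$ proves (8).

For Corollary 3, the law of $P_\infty(x)$ does not depend on $x$, so $Q_\infty$ is constant. For finite $\lambda$, put $\xi=\frac12-P_\lambda(x)$. Then
$$\mu_1=\mathbb E\xi,\qquad \mu_2=\mathbb E\xi^2+\tfrac1{12},\qquad \mu_3=\mathbb E\xi^3+\tfrac14\mathbb E\xi.$$
At $x=0$, $\xi$ is symmetric and $|\xi|\to\frac12$ as $\lambda\downarrow0$, so $Q_\lambda(0)=\mu_2\to\frac13$. At $x=\pm\tau$, $\xi\to\pm(\frac12-\tau)$, so $Q_\lambda(\pm\tau)\to\frac1{12}-(\frac12-\tau)^2$. The bracket in (8) at $\varphi=0$ therefore tends to
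$$1+\frac{\frac1{12}-(\frac12-\tau)^2-\frac13}{\tau^2}=\frac{\tau-\frac12}{\tau^2}<0.$$
For each $\lambda>0$ the function $Q_\lambda$ is continuous, which gives the last assertion. ∎
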